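# Size limits for physical equivalents of radial power networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seen from its root, a radial network with fixed constant-power loads is a single function: the power drawn at each root voltage. We ask how many lines a second radial network needs to reproduce this function within $\epsilon$, when the first is lightly loaded. If impedances and loads of any sign are allowed, $O(\log(1/\epsilon))$ lines suffice. The answer changes if the equivalent must be *physical*, meaning that it has nonnegative resistances and reactances, has loads with $|q|\le\chi p$, and meets a standard solvability condition. For paths, with $\chi>1$ and the error measured at all voltages above nominal, the worst-case size is $\epsilon^{-1/2}$ up to logarithmic factors. For trees and $\chi\ge\sqrt3$, no polynomial size suffices. Some trees need $\exp(\Omega(\log^2(1/\epsilon)/\log\log(1/\epsilon)))$ lines on any fixed voltage band, while $\exp(O(\epsilon^{-1}\log\log(1/\epsilon)))$ lines always suffice. The lower bounds come from reading a feeder as a martingale and proving two inequalities between the first Taylor coefficients of its response.

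## 1 Introduction

In this paper we study how far a distribution network can be shrunk without changing its behavior at the substation. Studies of large grids routinely replace feeders by smaller equivalents, and a similar need arises inside optimization algorithms. Dvijotham, Chertkov, Van Hentenryck, Vuffray and Misra [8] solve optimal power flow (OPF) on a tree by dynamic programming. Each subtree sends its parent a message, a function of one voltage and two flows. They store messages as tables and suggest parameterized messages as future work. They also obtain their smaller test networks by aggregating buses. Together these two ideas raise a question: *can a message be represented by a small feeder?*

When the loads are fixed, the message is supported on a curve, which gives the power drawn as a function of the voltage. Informally, the problem is

$$
\begin{aligned}
\text{minimize}\quad&\text{the number of lines in a radial network}\\
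\text{subject to}\quad&\text{lines are passive, buses consume active power,}\\
&\text{the power drawn at the root is within }\epsilon\text{ of the original.}
\end{aligned}
$$

For constant-impedance loads, Kron reduction [7] replaces the whole feeder by one admittance. Constant-power loads make the problem nonlinear. Classical lumping rules match the first-order voltage drop and loss of a uniformly loaded line [10]. Recent methods choose which buses to merge by optimization [6], preserve radiality [12], and control a linearized voltage error robustly [13]. Equivalents are also exchanged in distributed OPF [15]. These works construct reductions of given networks. We know of no earlier result on how the size of the best equivalent must grow with the accuracy.

The response of a lightly loaded feeder is analytic, so $O(\log(1/\epsilon))$ numbers describe it. One might expect as many lines to suffice. Under the assumptions of Section 2.2 we find the following.

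- Without sign constraints on the equivalent, $O(\log(1/\epsilon))$ lines do suffice.
- With sign constraints, every path has an equivalent with $O(\epsilon^{-1/2})$ lines. If the permitted ratio $\chi$ of reactive to active load exceeds $1$, the exponent is optimal over the full voltage range, even among equivalents that branch.
- Every tree has a physical equivalent whose size depends only on $\epsilon$. For $\chi\ge\sqrt3$, this size cannot be polynomial in $1/\epsilon$.

The results have limits. The two bounds for trees do not match. The hard trees have loads with power factor near $1/2$, both leading and lagging, and the constants in their bound are very small. The hard paths, in contrast, can be ordinary feeders (Remark 1). Throughout, only the response at the root is approximated, not the interior voltages.

Several ideas come from elsewhere. The exponent for paths resembles Sheng's second-order barrier for splitting methods with positive coefficients [16]. Repeated use of Carathéodory's theorem to prune a tree follows the recombination method of [11]. The hard trees discretize a martingale with deterministic absolute value. Such martingales appear in [9], and related ones arise as optimal strategies in games with incomplete information [5].

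Section 2 sets up the problem, and Section 3 turns a feeder into a martingale. Section 4 gives the inequalities and the main theorems. Section 5 works through an example and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Background

We write $\mathbf j=\sqrt{-1}$. A bar denotes complex conjugation, applied coefficientwise to power series. The letters $c,C$ denote positive constants that depend only on the parameters $\chi$ and $J$ introduced below. The tolerance $\epsilon$ is always sufficiently small in terms of these.

### 2.1 Response of a Tree Network

A *feeder* is a tree on buses $0,\dots,n$, rooted at $0$. Its *size* is the number $n$ of lines. Line $e$ joins bus $e$ to its parent and has impedance $z_e=r_e+\mathbf jx_e$. Bus $i$ consumes $s_i=p_i+\mathbf jq_i$. Let $v_i$ be the squared voltage magnitude, $G_i$ the power delivered to bus $i$ from above, and $\mathcal C(i)$ the set of its children. The branch flow equations [2] are

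$$
G_i=s_i+\sum_{k\in\mathcal C(i)}\Big(G_k+z_k\frac{|G_k|^2}{v_k}\Big),\qquad
v_i=v_k+2\,\mathrm{Re}(\bar z_kG_k)+|z_k|^2\frac{|G_k|^2}{v_k}\quad(k\in\mathcal C(i)).\tag{1}
$$

The *response* $S(t)$ is the value of $G_0$ at $v_0=1/t$ on the high-voltage solution, constructed in Section 2.3. In the notation of [8], the high-voltage part of the message of a subtree with fixed loads is supported on the graph of $v\mapsto-S(1/v)$.

Let $T_e$ be the set of buses below line $e$, including $e$, and let $T_0$ be the set of all buses. Put

$$
\sigma_e=P_e+\mathbf jQ_e=\sum_{i\in T_e}s_i,\qquad \mu_e=\sum_{i\in T_e}|s_i|,\qquad d_e=|z_e|\mu_e .
$$

We call $d_e$ the *drop* of line $e$. Let $\rho$ be the largest total drop along a path from the root.

### 2.2 Equivalents of a feeder

Fix $\chi>0$.

**Assumption 1 (physical feeders).** Every line has $r_e,x_e\ge0$, every load has $|q_i|\le\chi p_i$, and $\rho\le1/4$.

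The last inequality is a form of the usual sufficient condition for (1) to be solvable at all $v_0\ge1$ [3, 18].

**Assumption 2 (standard feeders).** The feeder is physical, $\mu_0\le1$, and $\rho\le1/16$.

The networks to be reduced are standard. Their voltage drop is at most about seven percent.

**Definition 1.** Let $J\subseteq(0,1]$ be an interval of positive length. A feeder with response $S'$ is an *$\epsilon$-equivalent on $J$* of a feeder with response $S$ if $|S(t)-S'(t)|\le\epsilon$ for all $t\in J$. When no interval is named, $J=(0,1]$.

Multiplying all loads by $t$ at $v_0=1$ gives the root power $tS(t)$. So $J=(0,1]$ can also be read as the range from no load to full load.

### 2.3 Series Expansion

Let $R_{il}$ be the total impedance shared by the paths from the root to $i$ and to $l$. Then

$$\sum_l|R_{il}||s_l|\le\rho\qquad\text{for every }i.\tag{2}$$

Write the voltage phasors as $V_i=V_0/y_i$. The power flow equations become

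$$
y_i=1+t\,y_i\sum_lR_{il}\bar s_l\bar y_l,\qquad S(t)=\sum_is_iy_i=\sum_{k\ge0}c_kt^k .\tag{3}
$$

The high-voltage solution is the unique power series solution of (3), as in the holomorphic embedding method [17]. Iterating (3) gives an expansion familiar from random matrix theory [1]:

$$
c_k=\sum_H\ \sum_{\text{labels }i(\cdot)}\ \prod_{u\in H}s^*_{i(u)}\prod_{uu'\in H}R^*_{i(u)i(u')}.\tag{4}
$$

Here $H$ runs over the rooted plane trees with $k$ edges, whose number is the Catalan number $\mathrm{Cat}_k\le4^k$. Each vertex of $H$ is labeled by a bus. A star marks a possible conjugation, which depends only on the position in $H$. In particular, $c_0=\sigma_0$ and $c_1=\sum_ez_e|\sigma_e|^2$.

**Lemma 1.**

1. $|c_k|\le\mathrm{Cat}_k\,\mu_0\rho^k$. If $\rho\le1/4$, the series in (3) converge on $|t|\le1$, and $|S|\le2\mu_0$ there.
2. If two feeders differ only in their impedances and both have $\rho\le\rho_0$, then $|c_k-c_k'|\le k4^k\rho_0^{k-1}\sum_e|z_e-z'_e|\mu_e^2$.
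3. If they differ only in their loads and $|s_i|\le|s_i'|$ for all $i$, then $|c_k-c_k'|\le(k+1)(4\rho')^k\sum_i|s_i-s_i'|$.

*Proof.* Take a tree with $k$ edges, fix the label of one vertex, and omit the factor $s^*$ of that vertex. Call the sum over the other labels a *rooted sum*. Summing out leaves with (2) bounds it by $\rho^k$. This gives part 1, since $\sum_k\mathrm{Cat}_k4^{-k}=2$.

For part 3, interpolate the loads linearly and root $H$ at the differentiated vertex.

For part 2, interpolate the impedances linearly, which keeps $\rho\le\rho_0$. Differentiating an edge of $H$ splits $H$ into two trees. The derivative of $c_k$ is therefore a sum of $k\,\mathrm{Cat}_k$ terms

$$
\sum_e(z'_e-z_e)^*\,\Phi_e\Psi_e,\qquad \Phi_e=\sum_{i\in T_e}s_i^*\phi_i,\quad\Psi_e=\sum_{i\in T_e}s_i^*\psi_i,\tag{5}
$$

where $\phi_i,\psi_i$ are rooted sums with $k-1$ edges in total. Hence $|\Phi_e\Psi_e|\le\mu_e^2\rho_0^{k-1}$. ∎

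**Lemma 2.** Attach a line of impedance $\lambda\zeta$, with $\lambda\ge0$, above the root of a feeder. The response of the new feeder satisfies

$$\partial_\lambda S=\zeta\,tS\bar S+t^2(\zeta\bar S+\bar\zeta S)\,\partial_tS.\tag{6}$$

In particular, its coefficients $c_0,\dots,c_K$ depend on the old feeder only through the old coefficients $c_0,\dots,c_K$.

*Proof.* Increasing $\lambda$ by $\delta$ is the same as attaching a further line $\delta\zeta$. By (1), the squared voltage below that line is $1/t'$ with $t'=t+\delta t^2(\zeta\bar S+\bar\zeta S)+O(\delta^2)$. The new response is $S(t')+\delta\zeta t'S(t')\bar S(t')$, which gives (6). The coefficient of $t^k$ on the right of (6) involves only $c_0,\dots,c_{k-1}$. ∎

## 3 A Feeder as a Martingale

This section concerns *resistive* feeders, those with $x_e=0$, $r_e\ge0$, $|q_i|\le\chi p_i$ and $P_0>0$. Lines with no load below them are deleted. The losses are real, so $c_k$ is real for $k\ge1$. Put $m_k=c_k/P_0$.

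**Definition 2 (level process).** The *level* of a bus is the sum of $r_eP_e$ along its path from the root. Each line occupies the half-open interval of levels between its ends. Choose a random bus $I$ with probability $p_I/P_0$, and let $\tau$ be its level. Let $\mathcal F_\theta$ reveal the line at level $\theta$ on the path to $I$ if $\theta<\tau$, and reveal $I$ itself otherwise. Define

$$
\eta_\theta=\mathbb E[q_I/p_I\mid\mathcal F_\theta],\qquad
W_\theta=(1+\eta_\theta^2)\mathbf 1\{\theta<\tau\},\qquad
a_\theta=\mathbb E\Big[\int_\theta^\infty W_u\,du\ \Big|\ \mathcal F_\theta\Big].
$$

The process $\eta$ is a martingale bounded by $\chi$, and it equals $Q_e/P_e$ on line $e$. Also $\tau\le\rho$. For a feeder of size $N$, the whole process is a function of $I$, which takes at most $N+1$ values.

Integrals without limits run over $\theta\ge0$.

**Theorem 1.** Every resistive feeder satisfies

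$$
\begin{aligned}
m_1&=\mathbb E\!\int W, &
m_3&=12\,\mathbb E\!\int\theta^2W+3\,\mathbb E\!\int a^2,\\
m_2&=4\,\mathbb E\!\int\theta W=4\,\mathbb E\!\int a,\quad &
m_4&=32\,\mathbb E\!\int\theta^3W+24\,\mathbb E\!\int\theta a^2+16\,\mathbb E\Big(\int a\Big)^2 .
\end{aligned}
$$

*Proof.* For $\zeta=1$, equation (6) reads

$$\partial_rc_1=P^2+Q^2,\quad\partial_rc_2=4Pc_1,\quad\partial_rc_3=6Pc_2+3c_1^2,\quad\partial_rc_4=8Pc_3+8c_1c_2 .$$

For $k\ge1$, the coefficient $c_k$ adds over the branches at a bus and gets no contribution from the load at that bus.

For $\theta<\tau$, let $m_k(\theta)$ be the normalized coefficient of the part of the feeder below the point at level $\theta$ on the path to $I$. Put $m_k(\theta)=0$ for $\theta\ge\tau$. Integrate the four equations along the lines, where $d\theta=P_e\,dr$. This gives $m_1(\theta)=a_\theta$, and it shows that $m_2(\theta),m_3(\theta),m_4(\theta)$ are the conditional expectations given $\mathcal F_\theta$ of

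$$\int_\theta^\infty4a_u\,du,\qquad\int_\theta^\infty\big(6m_2(u)+3a_u^2\big)\,du,\qquad\int_\theta^\infty\big(8m_3(u)+8a_um_2(u)\big)\,du .$$

Moreover $m_k=\mathbb E\,m_k(0)$. Substitute each expression into the next and exchange the order of integration. The last term of $m_4$ is $32\,\mathbb E\iint_{\theta<u}a_\theta a_u=16\,\mathbb E(\int a)^2$. ∎

## 4 Size of Equivalent Feeders

### 4.1 Reduction operators

The upper bounds for physical equivalents use two operators.

1. *Line rescaling.* Multiply $z_e$ by some $\lambda\ge0$. A line of zero impedance may be contracted, adding the loads at its ends. Contraction preserves the response and increases neither $\mu_0$ nor $\rho$.
2. *Branch rescaling.* A branch is a line together with everything below it. Multiply its loads by $\lambda>0$ and divide its impedances by $\lambda$. By (3), this multiplies the response of the branch by $\lambda$ and preserves its drops. The value $\lambda=0$ deletes the branch.

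Both preserve the sign constraints. Weights will be chosen by Carathéodory's theorem: a nonnegative combination of vectors in $\mathbb R^d$ is a nonnegative combination of at most $d$ of them.

### 4.2 Two inequalities

The first inequality becomes tight only when the load is spread continuously along a line.

**Lemma 3.** Let $\chi>1$ and $w=1+\chi^2$. Let $\nu\in(0,1)$ solve $w\nu(1+\nu)=4$, and let $T>0$. Consider a resistive feeder of size $N\ge1$ with $q_i=\chi p_i$ at every bus. Put $b_\theta=a_\theta/w$ and $\alpha(\theta)=\nu(T-\theta)_+$. Then

$$
\Gamma_1:=\frac{m_3}{3w^2}-\frac{2Tm_2}{w^2}+\frac{\nu^2T^2m_1}{w}
=\mathbb E\!\int_0^\tau(b-\alpha)^2+\frac4{3w}\,\mathbb E(\tau-T)_+^3
\ \ge\ \frac{(1-\nu)^2}{12N^2}\Big(\frac{m_1}w\Big)^3 .
$$

*Proof.* Here $b_\theta=\mathbb E[(\tau-\theta)_+\mid\mathcal F_\theta]$. Theorem 1 gives

$$m_1=w\,\mathbb E\tau,\qquad m_2=2w\,\mathbb E\tau^2,\qquad m_3=4w\,\mathbb E\tau^3+3w^2\,\mathbb E\!\int_0^\tau b^2 .$$

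Writing $b^2=(b-\alpha)^2+2\alpha b-\alpha^2$ yields $\Gamma_1=\mathbb E\int_0^\tau(b-\alpha)^2+\mathbb E\Lambda(\tau)$, where

$$
\Lambda(u)=\frac{4u^3}{3w}-\frac{4Tu^2}w+\nu^2T^2u+\int_0^u\big(2\alpha(\theta)(u-\theta)-\alpha(\theta)^2\big)\,d\theta .
$$

We have $\Lambda(0)=\Lambda'(0)=0$ and

$$\Lambda''(u)=\tfrac8w(u-T)+2\alpha-2\alpha\alpha'=\tfrac8w(u-T)_+ .$$

This proves the identity.

Along a line, $b$ has slope $-1$, so $b-\alpha$ decreases at rate at least $1-\nu$. A line occupying a level interval of length $\ell_e$ thus contributes at least $(P_e/P_0)(1-\nu)^2\ell_e^3/12$. Finally, $\sum_e(P_e/P_0)\ell_e=\mathbb E\tau$ and $\sum_eP_e/P_0\le N$, so Hölder's inequality gives the bound. ∎

The second inequality becomes tight only when the feeder keeps branching.

**Lemma 4.** Let $T=1/32$. On $[0,T]$ define

$$
f(\theta)=\sqrt{1+\frac{2(1-T)^2}{(1-\theta)^2}},\qquad\alpha(\theta)=\int_\theta^T(1+f^2),
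$$

and put $\alpha=0$ beyond $T$. Let

$$\Gamma_2=8m_3-m_4+m_2^2-24T(2-T)m_2+24\int(1-\theta)\alpha^2 .$$

Every physical resistive feeder satisfies $\Gamma_2\ge14\,\mathbb E\int(a-\alpha)^2$. If $\tau\le T$ always, then also $\Gamma_2\le24\,\mathbb E\int(a-\alpha)^2$.

*Proof.* Let $g(\theta)=96\theta^2-32\theta^3-96T(2-T)\theta$, so that $g'=96\big((1-T)^2-(1-\theta)^2\big)$. By Theorem 1,

$$
\Gamma_2=\mathbb E\!\int gW+24\,\mathbb E\!\int(1-\theta)a^2-16\,\mathrm{Var}\Big(\int a\Big)+24\int(1-\theta)\alpha^2 .
$$

On $[0,T]$ we have $\alpha=2(1-\theta)-2(1-T)^2/(1-\theta)$, and hence $48(1-\theta)\alpha=-g'$. By the definition of $a$,

$$48\,\mathbb E\!\int(1-\theta)\alpha a=-\mathbb E\!\int g(\min\{\theta,T\})\,W .$$

Completing the square gives

$$
\Gamma_2=24\,\mathbb E\!\int(1-\theta)(a-\alpha)^2-16\,\mathrm{Var}\Big(\int a\Big)+\mathbb E\!\int_T^\infty\big(g(\theta)-g(T)\big)W .
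$$

All integrands vanish beyond $1/4$, since $\tau\le\rho\le1/4$. The last term is nonnegative because $g$ increases on $[T,1/4]$, and it vanishes if $\tau\le T$. By Cauchy–Schwarz,

$$\mathrm{Var}\Big(\int a\Big)\le\mathbb E\Big(\int(a-\alpha)\Big)^2\le\tfrac14\,\mathbb E\!\int(a-\alpha)^2 .$$

Since $18\le24(1-\theta)\le24$ on $[0,1/4]$, both claims follow. ∎

The function $f$ is strictly increasing, with $f(T)=\sqrt3$. Equality $a=\alpha$ would force $\eta_\theta=\pm f(\theta)$. A martingale can follow these two diverging curves only by jumping between them at a positive rate. Each jump starts a new branch, which must then behave in the same way.

### 4.3 Analysis of the size

**Theorem 2 (no sign constraints).** Every standard feeder has an $\epsilon$-equivalent that is a star with $O(\log(1/\epsilon))$ lines and $\rho\le1/16$, if arbitrary complex impedances and loads are allowed in the star.

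*Proof.* See Appendix A.2.

**Theorem 3 (paths).** Consider standard feeders that are paths with the root at one end.

1. *Upper bound.* Each has an $\epsilon$-equivalent that is a standard path with at most $C\epsilon^{-1/2}$ lines.
2. *Lower bound.* Let $\chi>1$. For every small $\epsilon$ there is one whose physical $\epsilon$-equivalents, of any tree shape, all have at least $c\,\epsilon^{-1/2}/\log^3(1/\epsilon)$ lines. On any fixed interval $J$ in place of $(0,1]$, they have at least $\epsilon^{-c}$ lines.

*Proof.* See Appendix A.3.

**Theorem 4 (trees).**

1. *Upper bound.* Every standard feeder has a standard $\epsilon$-equivalent with at most $\exp\big(C\epsilon^{-1}\log\log(1/\epsilon)\big)$ lines.
2. *Lower bound.* Let $\chi\ge\sqrt3$ and fix any interval $J\subseteq(0,1]$ of positive length. For every small $\epsilon$ there is a standard feeder whose physical $\epsilon$-equivalents on $J$ all have at least

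$$\exp\Big(c\,\frac{\log^2(1/\epsilon)}{\log\log(1/\epsilon)}\Big)\quad\text{lines.}$$

*Proof.* See Appendix A.4.

**Remark 1.** Theorem 3 also holds if the sign constraints are replaced by $0\le x_e\le\chi r_e$ and $p_i,q_i\ge0$. The upper bound uses only line rescaling and contraction, which preserve these constraints. For the lower bound, put $\varphi=\arctan\chi>\pi/4$. The involution $(z,s)\mapsto(e^{\mathbf j\varphi}\bar z,e^{\mathbf j\varphi}\bar s)$ sends $S$ to $e^{\mathbf j\varphi}\bar S$ and maps this class into that of Assumption 1. Under it, the hard path becomes a feeder with one conductor type, $x/r=\chi$, and loads of unity power factor.

## 5 Numerical Illustrations

The values in this section come directly from the formulas in the proof of Lemma 3. Take $w=18/5$, so that $\chi\approx1.61$ and $\nu=2/3$. Minimizing over $T$ in Lemma 3 gives

$$m_1m_3-\tfrac{15}8m_2^2\ \ge\ \frac{5\,m_1^4}{648\,N^2}.\tag{7}$$

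Consider the textbook uniformly loaded line, in units where its active load is $1$ and its resistance is $2$. In the continuum limit, $\Pr(\tau>\theta)=(1-\theta)^{1/2}$. The table compares it with two lumped models that have the same first-order loss. The second is the rule in [10].

| Model | $m_1$ | $m_2$ | $m_3$ | Left side of (7) | Right side of (7) |
|---|---|---|---|---|---|
| All load at one third of the length | 2.4 | 3.2 | 8.107 | 0.256 | 0.256 |
| Two thirds at one quarter, the rest at the end | 2.4 | 3.6 | 10.32 | 0.468 | 0.064 |
| Uniform load | 2.4 | 3.84 | 11.52 | 0 | 0 |

The uniformly loaded line is exactly extremal. No finite feeder with the same conductor type and power factor reproduces even $c_0,\dots,c_3$.

## 6 Conclusions

A message with fixed loads is cheap to describe with numbers or with an unphysical network, but it can be expensive to realize with passive lines and consumers. We leave three questions open.

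(1) *The gap for trees.* Is there always a physical equivalent of quasi-polynomial size?

(2) *Lagging loads.* The hard trees use both signs of $q$. We do not know whether polynomial size is possible when $q\ge0$.

(3) *Loops.* Our counting argument uses the fact that branches of a tree never rejoin. Meshed equivalents might be much smaller.

## A Appendix

### A.1 From responses to coefficients

**Lemma 5.** Let $F$ be a standard resistive feeder with $P_0\ge c$, and let $F'$ be a physical $\epsilon$-equivalent on $J$. Let $F''$ be obtained from $F'$ by setting all reactances to zero. Then $F''$ is physical, and

$$|c_k(F'')-c_k(F)|\le C\gamma\qquad(0\le k\le4)$$

with $\gamma=\epsilon^{c}$. If $J=(0,1]$, one may take $\gamma=\epsilon\log^6(1/\epsilon)$ for $k\le3$.

*Proof.* Active losses are nonnegative, so $P_0'\le\mathrm{Re}\,S'(t)\le2+\epsilon$ for $t\in J$. Hence $\mu_0'\le C$. By Lemma 1, $D=S-S'$ is analytic in the unit disc and bounded there by some constant $B\ge1$.

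Choose $[t_1,t_2]\subset J$ with $0<t_1<t_2<1$, and remove this segment from the disc. The two-constants theorem [14] gives $|D(t)|\le B\epsilon^{\omega(t)}$, where $\omega(t)$ is the harmonic measure of the segment seen from $t$. On the circle $|t|=t_1/2$ we have $\omega\ge c$. Cauchy's estimate then bounds the first five coefficients of $D$ by $C\epsilon^c$.

If $J=(0,1]$, truncate $D$ at degree $K=\lceil\log_2(1/\epsilon)\rceil$. The resulting polynomial is at most $(1+B)\epsilon$ in modulus on $[0,1/2]$. Markov's inequality [4] says that differentiating a real polynomial of degree at most $K$ multiplies its maximum modulus on this interval by at most $4K^2$. Applied to the real and imaginary parts, it bounds the $k$th coefficient of $D$ by $CK^{2k}\epsilon$.

In both cases, $\sum_ex_e'|\sigma_e'|^2=\mathrm{Im}\,c_1(F')\le C\gamma$, since $\mathrm{Im}\,c_1(F)=0$. The bound on the power factor gives $\mu_e'\le\sqrt{1+\chi^2}\,|\sigma'_e|$, so $\sum_ex'_e\mu_e'^2\le C\gamma$. Lemma 1(2) now shows that removing the reactances changes each of these coefficients by at most $C\gamma$. ∎

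### A.2 Proof of Theorem 2

Let $\xi$ be real and $\lambda\ne0$ complex. By (3), one line of impedance $\xi/(16\bar\lambda)$ feeding a load $\lambda$ has response $\lambda\sum_k\mathrm{Cat}_k(\xi t/16)^k$.

Define a linear functional on polynomials by $L(\xi^k)=16^kc_k/\mathrm{Cat}_k$. By Lemma 1, $|L(\xi^k)|\le1$. Let $\mathsf T_i$ be the Chebyshev polynomials and $\xi_0,\dots,\xi_K$ the zeros of $\mathsf T_{K+1}$. The Lagrange basis for these nodes is

$$\ell_j(\xi)=\frac1{K+1}\Big(1+2\sum_{i=1}^K\mathsf T_i(\xi_j)\mathsf T_i(\xi)\Big).$$

Form a star from the lines with parameters $\xi_j$ and loads $\lambda_j=L(\ell_j)$, omitting zero loads. It reproduces $c_0,\dots,c_K$ exactly.

The absolute values of the coefficients of $\mathsf T_i$ sum to at most $(1+\sqrt2)^i$. Therefore $\sum_j|\lambda_j|\le C(1+\sqrt2)^K$, and the error on $(0,1]$ is at most

$$\Big(1+\sum_j|\lambda_j|\Big)\sum_{k>K}4^{-k}\le C\Big(\frac{1+\sqrt2}4\Big)^K .$$

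Take $K=O(\log(1/\epsilon))$. ∎

### A.3 Proof of Theorem 3

*Proof of 1.* Number the lines from the root, and let $h>0$ be small. First set to zero the impedances of all lines with $\mu_e\le16h^2$. By Lemma 1(2), this changes $S$ by $O(h^2)$.

Divide the remaining lines into blocks. A line with $d_e>h$ is a block by itself and is left unchanged. Group the others into maximal runs of consecutive lines on which

$$\Big\lfloor h^{-1}\Big(\sum_{e'<e}d_{e'}+1-\sqrt{\mu_e}\Big)\Big\rfloor$$

is constant. There are $O(1/h)$ blocks.

Let $B$ be such a run, with first line $b$ and total drop $d_B$. Let $\Delta_B$ be the decrease of $\mu_e$ from its first line to its last. On $B$, $\sqrt{\mu_e}$ varies by less than $h$ and exceeds $4h$. Thus

$$d_B\le2h,\qquad\Delta_B\le2h\sqrt{\mu_b},\qquad\mu_e\ge\mu_b/2\quad(e\in B).$$

Use Carathéodory's theorem to rescale the lines of $B$ while preserving

$$\sum_Bz_e,\qquad\sum_Bz_e\sigma_e,\qquad\sum_Bz_e\bar\sigma_e,\qquad\sum_B|z_e|\mu_e .$$

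These are seven real quantities, so at most seven lines survive. The new impedances satisfy $\sum_B|z_e'-z_e|\le4d_B/\mu_b$.

Interpolate linearly between $z$ and $z'$. This keeps every $d_B$ fixed, and hence keeps $\rho\le1/16$. Consider one term (5), and let $\phi_i$ have $k_1$ edges. If buses $i,i'$ are joined by lines of $B$, then $\sum_l|R_{il}-R_{i'l}||s_l|\le d_B$. Telescoping over the edges at the root of $\phi$ gives $|\phi_i-\phi_{i'}|\le k_116^{1-k_1}d_B$. Consequently, for $e\in B$,

$$\Phi_e=\Phi_b-\phi_b(\sigma_b-\sigma_e)^*+O(k\,16^{-k_1}\Delta_Bd_B),\qquad|\Phi_e-\Phi_b|\le16^{-k_1}\Delta_B,$$

and $|\Phi_b|\le16^{-k_1}\mu_b$. The same estimates hold for $\Psi_e$, with its own number of edges. So on $B$, the product $\Phi_e\Psi_e$ is an affine function of $(\sigma_e,\bar\sigma_e)$ up to an error

$$O\big(k\,16^{-k}(\mu_b\Delta_Bd_B+\Delta_B^2)\big).$$

The affine part contributes zero to (5), by the choice of $z'$. The contribution of $B$ is therefore at most

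$$Ck\,16^{-k}\big(\Delta_Bd_B^2+d_B\Delta_B^2/\mu_b\big)\le Ck\,16^{-k}h^2(\Delta_B+d_B).$$

Since $\sum_B(\Delta_B+d_B)\le2$, we obtain $|c_k-c'_k|\le Ck^24^{-k}h^2$. The total error is $O(h^2)$. Contract the zero lines and take $h=c\sqrt\epsilon$.

*Proof of 2.* Use the notation of Lemma 3, with $T=1/(16\sqrt w)$. Let $\tau^\circ\in[0,T]$ be a random variable with

$$\Pr(\tau^\circ>\theta)=(1-\theta/T)^{(1-\nu)/\nu}.$$

Then $\mathbb E[\tau^\circ-\theta\mid\tau^\circ>\theta]=\alpha(\theta)$ for $\theta<T$. Choose $h\le\epsilon$ with $T/h$ an integer, and let $\tau$ be $\tau^\circ$ rounded up to a multiple of $h$.

Build a resistive path $F$ with $P_0=1/\sqrt w$. Its bus $j$ has $p_j=P_0\Pr(\tau=jh)$ and $q_j=\chi p_j$, and its line $j$ has $r_j=h/P_j$. This feeder is standard, and its level variable is $\tau$. We have $|b_\theta-\alpha(\theta)|\le h$ for $\theta<\tau$. Hence $\Gamma_1(F)\le h^2T$, while $m_1(F)\ge w\nu T$.

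Let $F'$ be a physical $\epsilon$-equivalent of size $N$, and take $F''$ and $\gamma$ from Lemma 5. Comparing $c_0$ gives $\sum_i(\chi p_i''-q_i'')\le C\gamma$. Raise every $q''_i$ to $\chi p_i''$. The resulting feeder has $\rho\le\sqrt w/4$, so by Lemma 1(3) the coefficients $c_0,\dots,c_3$ move by at most $C\gamma$. It therefore has $\Gamma_1\le C\gamma$ and $m_1\ge c$. Lemma 3 gives $N\ge c\gamma^{-1/2}$, which proves both bounds. ∎

### A.4 Proof of Theorem 4

*Proof of 1.* Delete unloaded branches and contract lines of zero impedance. Define the depth of a point as the total drop from the root, so that line $e$ occupies a depth interval of length $d_e$. Divide $[0,1/16)$ into $M$ slabs of width $h=1/(16M)$, and subdivide lines at the slab boundaries.

Choose an independent uniform depth in each slab. If line $e$ contains the chosen depth of its slab, multiply its impedance by $h/d_e$. Otherwise set its impedance to zero. Every impedance keeps its mean, and each slab contributes a drop of at most $h$ to any path from the root.

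Make these replacements one slab at a time. The change $\Delta R$ caused by one slab has mean zero and satisfies $\sum_l|\Delta R_{il}||s_l|\le2h$. All intermediate feeders have $\rho\le1/16$. In the Taylor expansion of (4), the first-order term has mean zero. The remainder is at most $k^24^k16^{2-k}(2h)^2$, by summing out leaves as in Lemma 1. Summing over $k$ and over the slabs shows that the expected final response is within $O(Mh^2)=O(h)$ of $S$.

There are finitely many outcomes. Rescale each by its probability, join them at the root, and contract the zero lines. The result is a standard feeder whose response is this expectation. It has at most $M$ lines on any path from the root.

Now process the buses from the leaves upward. At each bus, rescale the branches below it while preserving the sums of their coefficients $c_0,\dots,c_K$ and of their values of $\mu$. By Carathéodory's theorem, at most $2K+3$ branches remain. The drops of the surviving lines are unchanged. By Lemma 2, so are $c_0,\dots,c_K$ at the root, and Lemma 1 bounds the further error by $O(4^{-K})$.

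The final size is at most $(2K+4)^M$. Take $M=O(1/\epsilon)$ and $K=O(\log(1/\epsilon))$.

*Proof of 2.* We use $T,f,\alpha$ from Lemma 4 and proceed in three steps.

**Step 1: the hard feeder.** Let $n=\lceil1/\epsilon\rceil$ and $f_j=f(jT/n)$. We build a resistive binary tree $F$ with generations $0,\dots,n-1$ of lines. A line of generation $j$ has $Q_e=\pm f_jP_e$ and $r_e=T/(nP_e)$.

Generation $0$ is one line with $P_e=1/2$ and the plus sign. For $j<n-1$, a line of generation $j$ has two children. One takes a fraction $(1+f_j/f_{j+1})/2$ of $P_e$ and keeps the sign. The other takes the rest and reverses the sign. This conserves both $P$ and $Q$. Loads are placed only at the leaves, all of which have level $T$.

Since $f\le\sqrt3$, the loads satisfy $|q_i|\le\chi p_i$ and $|s_i|\le2p_i$. So $\mu_0\le1$ and $\rho\le2T=1/16$, and $F$ is standard. On generation $j$ we have $W=1+f_j^2$, whence $|a-\alpha|\le C/n$. Lemma 4 gives $\Gamma_2(F)\le C\epsilon^2$.

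Let $F'$ be a physical $\epsilon$-equivalent on $J$ of size $N$, and take $F''$ from Lemma 5. Since $\Gamma_2$ is a fixed polynomial in $m_1,\dots,m_4$, we have $\Gamma_2(F'')\le C\epsilon^c$. From now on, the level process is that of $F''$. After decreasing $c$, Lemma 4 gives

$$\mathbb E\!\int D_\theta^2\,d\theta\le\gamma,\qquad\text{where }D_\theta=a_\theta-\alpha(\theta),\quad\gamma=\epsilon^c.\tag{8}$$

**Step 2: the martingale follows $\pm f$.** Put $Y_\theta=\eta_\theta^2-f(\theta)^2$. We claim that

$$\mathbb E|Y_\theta|\le\beta:=C\gamma^{1/5}\qquad\text{for all }\theta\in[T/4,T/2].\tag{9}$$

On the event $\tau\le3T/4$ we have $D=-\alpha$ on $[3T/4,T]$. By (8), this event has probability at most $C\gamma$.

Let $h=\gamma^{1/5}\le T/8$. For $0\le\theta\le T/2$, define

$$Z_\theta=h^{-2}\int_\theta^{\theta+h}\!\int_u^{u+h}\mathbb E[Y_{u'}\mid\mathcal F_\theta]\,du'\,du .$$

For $u\in[\theta,\theta+h]$, the definitions of $a$ and $\alpha$ give

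$$\mathbb E[D_u-D_{u+h}\mid\mathcal F_\theta]=\mathbb E\Big[\int_u^{u+h}\big(Y_{u'}-(1+\eta_{u'}^2)\mathbf 1\{\tau\le u'\}\big)\,du'\ \Big|\ \mathcal F_\theta\Big].$$

Integrating over $u$ and applying Cauchy–Schwarz,

$$\mathbb E|Z_\theta|\le h^{-2}\,\mathbb E\!\int_\theta^{\theta+2h}|D|+C\gamma\le h^{-2}\sqrt{2h\gamma}+C\gamma\le Ch .$$

The process $\eta^2$ is a submartingale and $f^2$ is Lipschitz. For $\theta\in[T/4,T/2]$ this implies

$$Y_\theta\le Z_\theta+Ch,\qquad\mathbb EY_\theta\ge\mathbb EZ_{\theta-2h}-Ch .$$

Thus $\mathbb E|Y_\theta|=2\,\mathbb E(Y_\theta)_+-\mathbb EY_\theta\le Ch$, which proves (9).

**Step 3: counting sign patterns.** Let $\lambda=\log\big(f(T/2)/f(T/4)\big)>0$ and $M=\lceil\beta^{-1/2}\rceil$. Choose levels $T/4=\theta_0<\dots<\theta_M=T/2$ with

$$f(\theta_j)/f(\theta_{j+1})=e^{-\lambda/M}=:1-2\delta .$$

Then $M\delta\ge\lambda/4$ and $(1-\delta)^M\ge e^{-\lambda}$.

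Let $X_j\in\{\pm1\}$ be the sign of $\eta_{\theta_j}$, with $X_j=1$ at zero. Since $f\ge1$, (9) gives $\mathbb E|\eta_{\theta_j}-f(\theta_j)X_j|\le\beta$. Put $\pi_j=\Pr(X_{j+1}\ne X_j\mid\mathcal F_{\theta_j})$. Then

$$
\mathbb E[f(\theta_{j+1})X_{j+1}\mid\mathcal F_{\theta_j}]-f(\theta_j)X_j=2f(\theta_{j+1})(\delta-\pi_j)X_j .
$$

Because $\eta$ is a martingale, the left side has $L^1$ norm at most $2\beta$. Hence $\mathbb E|\pi_j-\delta|\le\beta$.

Consider the pattern $(\mathbf 1\{X_{j+1}\ne X_j\})_{j<M}\in\{0,1\}^M$. Its first $j$ entries are $\mathcal F_{\theta_j}$-measurable. Coupling the entries one at a time shows that its law is within total variation distance $M\beta\le2\beta^{1/2}$ of $M$ independent Bernoulli($\delta$) variables.

Take

$$l=\Big\lfloor\frac{\log(1/\beta)}{8\log\log(1/\beta)}\Big\rfloor .$$

Under the independent law, the patterns with exactly $l$ ones are equally likely. For small $\beta$, their total probability is

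$$\binom Ml\delta^l(1-\delta)^{M-l}\ge e^{-\lambda}\Big(\frac\lambda{4l}\Big)^l\ge e^{-\lambda}\beta^{1/4}\ge4\beta^{1/2}.$$

The patterns that never occur in $F''$ have independent-law probability at most $2\beta^{1/2}$. So at least half of the patterns with $l$ ones do occur. The pattern is a function of the bus $I$, and therefore

$$N+1\ \ge\ \frac12\binom Ml\ \ge\ \frac12\Big(\frac Ml\Big)^l\ \ge\ \exp\Big(c\,\frac{\log^2(1/\beta)}{\log\log(1/\beta)}\Big).$$

Since $\beta$ is a constant times a fixed positive power of $\epsilon$, the theorem follows. ∎
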